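\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{pxfonts}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,topsep=4pt,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\must}{\boxright}
\newcommand{\may}{\Diamondright}
\newcommand{\klone}{\texorpdfstring{KL$_1$}{KL1}}
\newcommand{\kltwo}{\texorpdfstring{KL$_2$}{KL2}}
\newcommand{\kld}{KL$_1^{\vee}$}
\newcommand{\kltwod}{KL$_2^{\vee}$}
\newcommand{\entails}{\models_{\mathrm{KL}_1}}
\newcommand{\entailstwo}{\models_{\mathrm{KL}_2}}
\newcommand{\out}{\mathit{out}_1}
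\newcommand{\cns}{\mathit{cns}}
\newcommand{\stp}{\mathit{step}}
\newcommand{\nx}{\mathit{succ}}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\Cons}{\mathcal{C}}
\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\cmp}[1]{\overline{#1}}
\newcommand{\nt}{\mathord{\sim}}

\title{Hard Entailments in KL$_1$ and Tight Exponential\\
Bounds for the Disjunctive Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \klone{} of Evans, Sergot and Stephenson treats Kant's rules as
conditional imperatives and permissives. Presa, D'Asaro and Badino recently
gave it a disjunctive calculus that is complete for finite rule sets. This
calculus has inferences with arbitrarily many premises, and its completeness
proof produces exponentially long derivations. We determine how far these
features can be improved by a sound calculus whose lines are \klone{} rules.
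For completeness over $n\ge2$ atoms, $n+1$ premises per inference are
necessary and sufficient. There are sets of at most $n^2$ rules over $n$
atoms with a consequence that takes $2^{n-o(n)}$ inferences to derive, in the
disjunctive calculus and in every sound calculus with at most $n\log n$
premises per inference, even if lines can be reused. Under any polynomial
bound on the number of premises, and for any $\varepsilon>0$, some rule sets
of polynomial size require $2^{(1-\varepsilon)n}$ inferences. Conversely, the
disjunctive calculus needs only $O(n^22^n)$ inferences, and its worst case
for $n^2$ rules is $2^{n-n/(\log n)^{\Theta(1)}}$. For \kltwo, which adds
negation, the optimal base of the exponential is $3$. We also show that the
original \kltwo{} calculus is incomplete, which answers a question of Presa,
D'Asaro and Badino.
\end{abstract}
\medskip
\noindent\textbf{Keywords:}\enspace Kant $\cdot$ Conditional imperatives
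$\cdot$ Permissives $\cdot$ Axiomatizability $\cdot$ Proof complexity
$\cdot$ Lower bounds

% ---------------------------------------------------------------------------
\section{Introduction}
% ---------------------------------------------------------------------------

Evans, Sergot and Stephenson~\cite{ESS} proposed the logic \klone{} as an
account of rules in Kant's sense. An imperative $B\must C$ demands one of the
acts in $C$ of an agent who performs all the acts in $B$; a permissive
$B\may C$ offers those acts without demanding any. A set of rules entails a
further rule if adopting it has no effect on the outcomes that the agent can
reach, whatever the initial acts. The logic \kltwo{} adds negated acts.

Presa, D'Asaro and Badino~\cite{PDB} (henceforth PDB) showed that the
calculus of~\cite{ESS} misses some entailments. By weakening one side
condition they obtained calculi \kld{} and \kltwod{} that are sound and
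complete for finite rule sets. Their solution has two costs. The transitivity
rules take one premise for each member of an arbitrarily long disjunction,
and the completeness proof treats every reachable set of acts as a separate
case. One may hope that other inference rules would avoid these costs.

This paper shows that the first cost is unavoidable, and that the second is
unavoidable under any polynomial bound on the number of premises. The lower
bounds concern arbitrary sound inferences between rules. Throughout, $n$ is
the number of atoms, logarithms are binary, and a line of a derivation can be
reused at no charge. We prove the following.
\begin{enumerate}
\item A lower bound on length (Section~\ref{sec:lower}). An explicit set of
  at most $n^2$ rules entails $\top\may c$, but deriving it takes
  $2^{n-O(n\log\log n/\log n)}$ inferences, both in \kld{} and with
  arbitrary sound inferences from at most $n\log n$ premises.
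\item Upper bounds with the same base (Section~\ref{sec:upper} and
  Appendix~\ref{app}). In \kld, $O(n^22^n)$ inferences always suffice, and
  $2^{n-\Omega(n/(\log n)^{10})}$ suffice for polynomially many rules.
\item The exact number of premises (Section~\ref{sec:premises}). Completeness
  over $n\ge2$ atoms requires inferences with $n+1$ premises, and \kld{}
  needs no more. We also determine the trade-off between premises and length
  for our examples. For fixed $0<\sigma<\tau$, an instance with at most
  $n^{1+\tau}$ rules has shortest derivations of length
  $2^{(1-\sigma/\tau+o(1))n}$ when all sound inferences from at most
  $n^{1+\sigma}$ premises are allowed.
\item A speed-up by definitions (Section~\ref{sec:definitions}). After a
  conservative extension by $O(n/\log n)$ new atoms, the entailment of
  item~1 has a \kld{} derivation of length $O(n^2\log n)$.
\item The corresponding bounds $3^{n-o(n)}$ and $O(n^23^n)$ for \kltwo, and
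  the incompleteness of its original calculus, which was left open
  in~\cite[Remark~32]{PDB} (Section~\ref{sec:kl2}).
\end{enumerate}

We know of no earlier lower bounds on length or on the number of premises for
these logics, but several of our tools have a history. Bounds on the number
of premises were studied for database dependencies by Casanova, Fagin and
Papadimitriou~\cite{CFP}, and for conditional independence by
Studen\'y~\cite{Stu}. Our description of entailment adapts the SE-models of
logic programming~\cite{LPV,Tur}, for which Wong~\cite{Wong} gave a complete
calculus in the richer language of disjunctive programs. The lower bound is a
bottleneck count in the sense of Haken~\cite{Haken}. Combining many blocks of
logarithmic size is a device from the conversion between conjunctive and
disjunctive normal forms~\cite{MRW}. Bounds of the form
$2^{(1-\varepsilon)n}$ are known for regular resolution~\cite{BI}. Ours are
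not transferred from resolution, and they place no regularity condition on
derivations. They exploit the fact that the body of a rule cannot say that an
act has \emph{not} been performed, a limitation that resembles that of
negative resolution~\cite{BP}.

Section~\ref{sec:philosophy} comments on the interpretation of the results,
and Section~\ref{sec:conclusion} states what remains open.

% ---------------------------------------------------------------------------
\section{Preliminaries}
% ---------------------------------------------------------------------------

\subsection{Syntax and semantics}

The notation is that of~\cite{ESS,PDB}. We fix an infinite stock of atoms. A
\emph{rule} is $B\must C$ or $B\may C$, where the \emph{body} $B$ and the
\emph{head} $C$ are finite sets of atoms. Bodies are written conjunctively
and heads disjunctively, with $\top$ and $\bot$ for the empty cases. A set
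$X$ \emph{fails} $B\must C$ if $B\subseteq X$ and $C\cap X=\emptyset$, and
otherwise \emph{satisfies} it. Every set satisfies every permissive. A
\emph{model} of a rule set $R$ is a finite set that satisfies all its
members.

Let $\stp(R,X)$ be the union of the heads of those rules of $R$ whose bodies
are included in $X$. A \emph{trace} is a finite sequence $X_0,X_1,\dots$ with
$X_{i+1}=X_i\cup\{t_i\}$ and $t_i\in\stp(R,X_i)$. For finite $A$, the set
$\cns(R,A)$ consists of the endpoints of the traces that start at $A$,
including $A$ itself, and $\out(R,A)$ consists of the models of $R$ among
them. Finally, $R\entails r$ means that $\out(R,A)=\out(R\cup\{r\},A)$ for
all finite $A$.

\subsection{Derivations}

Fig.~\ref{fig:rules} gives the calculus \kld, with the imperatives in the
side condition of \rn{may-trans-disj} counted as premises. The original
calculus of~\cite{ESS} has instead the rule \rn{may-trans}, in which each
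premise $A\wedge c\must B$ is replaced by $A\wedge c\must b$ for some
$b\in B$.

\begin{figure}[t]
\hrule\medskip
\centering\small
\begin{tabular}{llll}
 & Premises & Conclusion & Proviso\\[3pt]
\rn{must-id} & none & $A\must A$ & $A\ne\emptyset$\\
\rn{must-si} & $A\must B$ & $A'\must B$ & $A\subset A'$\\
\rn{must-union} & $A\must B$;\ \ $A\may C$ & $A\must B\cup C$ &\\
\rn{must-trans} & $A\must B$;\ \ $A\wedge b\must C$ for all $b\in B$
  & $A\must C$ &\\
\rn{quod-libet} & $A\must\bot$ & $A\must B$ &\\
\rn{may-id} & none & $A\may A$ &\\
\rn{may-si} & $A\may B$ & $A'\may B$ & $A\subset A'$\\
\rn{may-so} & $A\may B$ & $A\may B'$ & $B'\subset B$\\
\rn{may-union} & $A\may B$;\ \ $A\may C$ & $A\may B\cup C$ &\\
\rn{may-must} & $A\must B$ & $A\may B$ &\\
\rn{may-falsum} & $A\wedge b\must\bot$ & $A\may b$ &\\
\rn{may-trans-disj} & $A\may B$;\ \ $A\wedge b\may C$ for all $b\in B$;
  & $A\may C$ & $B\ne\emptyset$\\
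 & $A\wedge c\must B$ for all $c\in C$ & &
\end{tabular}
\caption{The disjunctive calculus \kld{} of~\cite{PDB}}
\label{fig:rules}
\medskip\hrule
\end{figure}

\begin{definition}[Derivations]\label{def:derivation}
A \emph{derivation} of $r$ from a finite set $R$ is a finite sequence of
rules, called \emph{lines}, that ends with $r$. Each line either belongs to
$R$ or is the conclusion of an \emph{inference}: it comes with a set of
earlier lines, its \emph{premises}, that entails it. The \emph{length} of a
derivation is its number of inferences.

We write $L_k(R,r)$ for the least length of a derivation with at most $k$
premises per inference, and $L^\vee(R,r)$ for the least length of a
derivation whose inferences are instances of Fig.~\ref{fig:rules}. The value
is $\infty$ if no such derivation exists.
\end{definition}

In a sound calculus, such as \kld{}~\cite[Theorem~17]{PDB}, the premises of
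each step entail its conclusion. A lower bound on $L_k$ therefore applies to
all sound calculi with at most $k$ premises per inference, whether or not
their inferences are given by schemata. Some restriction on inferences is
needed for a lower bound, since otherwise $r$ follows from $R$ in one step.

\subsection{Entailment in terms of pairs}

\begin{definition}[Pairs]
A \emph{pair} $(Y,X)$ consists of finite sets $Y\subseteq X$. It
\emph{respects} $R$ if $X$ is a model of $R$ and
$\stp(R,Y)\cap X\subseteq Y$. It respects a rule $r$ if it respects $\{r\}$.
\end{definition}

Clearly a pair respects $R$ just when it respects each member of $R$. The
next lemma is a variant of the local characterization
in~\cite[Proposition~15]{PDB}.

\begin{lemma}[Pairs]\label{lem:pairs}
Let $R\subseteq R'$ be rule sets, possibly infinite. Then
$\out(R,A)=\out(R',A)$ for all finite $A$ if and only if every pair that
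respects $R$ respects $R'$. In particular, $R\entails r$ if and only if every
pair that respects $R$ respects $r$.
\end{lemma}

\begin{proof}
Both conditions imply that $R$ and $R'$ have the same models, because $X$ is
a model of $R$ exactly when $X\in\out(R,X)$, and exactly when $(X,X)$
respects $R$. We use two further observations.
\begin{enumerate}[label=(\roman*)]
\item If $(Y,X)$ respects a rule set, then a trace under that set which
  starts inside $Y$ and ends inside $X$ never leaves $Y$.
\item Let $X$ be a model of $R$, let $S\subseteq X$, and let $T$ be maximal
  among the members of $\cns(R,S)$ included in $X$. Then $(T,X)$ respects
  $R$. Moreover $T$ is a model of $R$: if $B\must C\in R$ and $B\subseteq T$,
  then $\emptyset\ne C\cap X\subseteq T$.
\end{enumerate}
($\Rightarrow$) Let $(Y,X)$ respect $R$ and let $t\in\stp(R',Y)\cap X$. Take
$T$ as in (ii) for $S=Y\cup\{t\}$. Then $T\in\out(R',Y)=\out(R,Y)$, so
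$t\in T\subseteq Y$ by (i).

($\Leftarrow$) The inclusion $\out(R,A)\subseteq\out(R',A)$ is clear. Given
$X\in\out(R',A)$, take $T$ as in (ii) for $S=A$. The pair $(T,X)$ respects
$R'$, so $X=T$ by (i), and $X\in\out(R,A)$.
\end{proof}

Hence a pair that respects the premises of an inference respects its
conclusion. A pair that respects $R$ respects all lines of a derivation from
$R$, and a model of $R$ satisfies all of them.

% ---------------------------------------------------------------------------
\section{A Family of Hard Entailments}\label{sec:lower}
% ---------------------------------------------------------------------------

Fix $m\ge1$ and $1\le h\le\ell$. Take disjoint \emph{blocks} $V_1,\dots,V_m$
of $\ell$ atoms each, with union $V$, and further atoms $z_1,\dots,z_m,c$. A
\emph{quorum} of $V_j$ is a subset of size $h$, and a \emph{cover} of $V_j$
is a subset of size $\ell-h+1$. A set includes a quorum of $V_j$ if and only
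if it meets every cover of $V_j$. Each block has $M=\binom{\ell}{h}$ quorums.
Let $R$ consist of the rules
\begin{align}
&\top\may V,\label{r1}\\
&T\may c &&\text{for each quorum $T$ of each block},\label{r2}\\
&c\must z_1\vee\dots\vee z_m,\label{r3}\\
&z_j\must D &&\text{for each $j$ and each cover $D$ of $V_j$},\label{r4}
\end{align}
and let $r_0=\top\may c$. Informally, the acts in $V$ are freely available
and any quorum licenses $c$. An agent who does $c$ has to name a block and
perform a quorum of it.

\begin{proposition}\label{prop:entailed}
$R\entails r_0$.
\end{proposition}

\begin{proof}
Let $(Y,X)$ respect $R$, with $c\in X$. By \eqref{r3} and \eqref{r4}, $X$
includes a quorum. By \eqref{r1} this quorum is included in $Y$, and by
\eqref{r2} we get $c\in Y$.
\end{proof}

A \emph{selection} is a tuple $U=(U_1,\dots,U_m)$ in which $U_j$ is a quorum
of $V_j$. A rule is \emph{$U$-low} if its head contains $c$, and its body is
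a subset of $U_1\cup\dots\cup U_m$ that includes none of the $U_j$. The rule
$r_0$ is $U$-low, and no member of $R$ is. We show that the step at which a
$U$-low rule first appears must display all of $U$.

\begin{lemma}[The first low line]\label{lem:first}
Let $U$ be a selection. In a derivation of $r_0$ from $R$, consider the
inference whose conclusion is the first $U$-low line. For every $j$, this
inference has a premise whose body $B$ satisfies $B\cap V_j=U_j$ and
$|B\cap V_i|<h$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $A$ be the body of the conclusion, and put
\[
Y=A\cup U_j,\qquad X=Y\cup\{z_j,c\}.
\]
The pair $(Y,X)$ does not respect the conclusion, so there is a premise
$\rho$ that it does not respect. Since $U_j$ meets every cover of $V_j$, the
set $X$ is a model of $R$, and so it satisfies $\rho$. Therefore the body $B$
of $\rho$ is included in $Y$, and the head of $\rho$ contains $z_j$ or $c$.

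The pair $(Y,Y\cup\{z_j\})$ respects $R$, because $Y\cup\{z_j\}$ is a model
and $z_j\notin\stp(R,Y)$. It therefore respects $\rho$. So the head of $\rho$
does not contain $z_j$, and must contain $c$.

As $\rho$ is an earlier line, it is not $U$-low. Since
$B\subseteq Y\subseteq U_1\cup\dots\cup U_m$, the body $B$ includes some
$U_i$. For $i\ne j$ we have $B\cap V_i\subseteq A\cap V_i$, which is a proper
subset of $U_i$. Hence $B\cap V_j=U_j$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$,
\[
L_k(R,r_0)\ge\Bigl(\frac{mM}{k}\Bigr)^{m}
\qquad\text{and}\qquad
L^\vee(R,r_0)\ge\Bigl(\frac{M}{\ell}\Bigr)^{m}.
\]
\end{theorem}

\begin{proof}
Fix a derivation, and assign each of the $M^m$ selections to the inference
given by Lemma~\ref{lem:first}. For an inference $I$, let $k_j(I)$ be the
number of quorums $T$ of $V_j$ such that some premise of $I$ has a body $B$
with $B\cap V_j=T$ and $|B\cap V_i|<h$ for all $i\ne j$. By the lemma, at
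most $k_1(I)\cdots k_m(I)$ selections are assigned to $I$.

A premise accounts for at most one quorum. If $I$ has at most $k$ premises,
then $\sum_jk_j(I)\le k$, and the product is at most $(k/m)^m$ by the
inequality of arithmetic and geometric means. This gives the first bound.

Now let $I$ be an instance of Fig.~\ref{fig:rules} to which some selection is
assigned. The body $A$ of its conclusion has fewer than $h$ atoms in each
block. By inspection of the figure, the body $B$ of any premise has at most
one atom outside $A$. If $B\cap V_j$ is a quorum, it is thus
$(A\cap V_j)\cup\{b\}$ for some $b\in V_j$. Hence $k_j(I)\le\ell$, and the
second bound follows.
\end{proof}

For $n\ge\ell+2$, let $R_{n,\ell}$ be the instance with
$h=\lceil\ell/2\rceil$ and $m=\lfloor(n-1)/(\ell+1)\rfloor$. It has at most
$n$ atoms, and
\begin{equation}\label{eq:sizes}
|R_{n,\ell}|\le m2^\ell+2,\qquad M\ge\frac{2^\ell}{\ell+1},\qquad
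n-m-\ell-1\le m\ell\le n.
\end{equation}

\begin{corollary}\label{cor:lower}
\begin{enumerate}[label=(\alph*)]
\item For large $n$ and $\ell=\lfloor\log n\rfloor$, the set $R_{n,\ell}$ has
  at most $n^2$ rules. Both $L^\vee(R_{n,\ell},r_0)$ and, for $k\le n\log n$,
  $L_k(R_{n,\ell},r_0)$ are at least $2^{n-O(n\log\log n/\log n)}$.
\item For each $\varepsilon>0$ there is a constant $\ell$ such that
  $R_{n,\ell}$ has $O(n)$ rules and
  $L^\vee(R_{n,\ell},r_0)\ge2^{(1-\varepsilon)n}$ for large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower} and \eqref{eq:sizes},
\begin{equation}\label{eq:logs}
\log L_k\ge m\bigl(\ell-\log(\ell+1)-\log(k/m)\bigr),\qquad
\log L^\vee\ge m\bigl(\ell-2\log(\ell+1)\bigr).
\end{equation}
In (a), $m=\Theta(n/\log n)$ and $k/m=O((\log n)^2)$. For (b), choose $\ell$
with $\ell-2\log(\ell+1)>(1-\varepsilon)(\ell+1)$.
\end{proof}

\begin{remark}[Robustness]
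(i)~The lines of a derivation may contain atoms that do not occur in $R$.
(ii)~Of the initial lines, the proof uses only that they are entailed by $R$
and are not $U$-low. The bounds therefore survive if every consequence of $R$
whose head omits $c$ is granted as an axiom.
\end{remark}

% ---------------------------------------------------------------------------
\section{Upper Bounds for the Disjunctive Calculus}\label{sec:upper}
% ---------------------------------------------------------------------------

In this section $R$ is an arbitrary rule set over a set $P$ of $n\ge1$ atoms.
All sets of atoms are subsets of $P$, and all inferences are those of \kld.
The \emph{cube} $[K,G]$ is $\{X\mid K\subseteq X\subseteq G\}$, and its
\emph{dimension} is $|G\setminus K|$. Our first bound uses the construction
of~\cite[\S6]{PDB}. The additional observation is that the derivations of its
side conditions range over disjoint cubes.

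\begin{lemma}[Basic steps]\label{lem:steps}
Each of the following takes $O(n)$ inferences, with at most $n+1$ premises
each.
\begin{enumerate}[label=(\alph*)]
\item Deriving $A\may C$, when $C\subseteq A\cup\stp(R,A)$.
\item Deriving $S\must D$, when $S$ fails $B\must C\in R$, from a line
  $K\may D$ with $K\subseteq S$ and lines $S_t\must D$ with
  $S_t\subseteq S\cup\{t\}$, one for each $t\in C\setminus D$.
\item Deriving $A\may c$, when $c\notin B$, from $A\may B$,
  $A\wedge c\must B$ and lines $A_b\may c$ with $A_b\subseteq A\cup\{b\}$,
  one for each $b\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rules \rn{may-id}, \rn{may-must}, \rn{may-si} and \rn{may-so} give
$A\may\bot$ and each $A\may t$ with $t\in C$ in at most three steps. Combine
them by \rn{may-union}.

(b) For $t\in C\setminus D$, \rn{must-si} gives $S\wedge t\must D$. For
$t\in C\cap D$, obtain $S\wedge t\must t$ by \rn{must-id} and \rn{must-si},
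obtain $S\wedge t\may D$ by \rn{may-si}, and apply \rn{must-union}. Now
derive $S\must C$ by \rn{must-si} and apply \rn{must-trans}, with
$|C|+1\le n+1$ premises, or \rn{quod-libet} if $C=\emptyset$.

(c) Use \rn{may-si} and then \rn{may-trans-disj}, with $|B|+2\le n+1$
premises, or \rn{may-falsum} if $B=\emptyset$.
\end{proof}

\begin{lemma}[Imperatives]\label{lem:imperatives}
Let $K\cap D=\emptyset$, and suppose that the cube $[K,P\setminus D]$ has
dimension $\nu$ and contains no model of $R$. Then $K\must D$ can be derived
from $R$ and $K\may D$ in $O(n2^\nu)$ inferences.
\end{lemma}

\begin{proof}
Derive $S\must D$ for all $S$ in the cube, in order of decreasing size. Each
such $S$ fails some $B\must C\in R$. For $t\in C\setminus D$ the set
$S\cup\{t\}$ is a larger member of the cube, so Lemma~\ref{lem:steps}(b)
applies.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
If $R$ and $r$ are over $n$ atoms and $R\entails r$, then $r$ has a \kld{}
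derivation from $R$ of length $O(n^22^n)$, with at most $n+1$ premises per
inference.
\end{theorem}

\begin{proof}
Let $r$ have body $A_0$ and head $C$. For $A\in\cns(R,A_0)$ put
\[
\nx(A)=\stp(R,A)\setminus A,\qquad Q_A=[A,P\setminus\nx(A)].
\]
If $X\in Q_A$, a trace from $A_0$ that ends inside $X$ cannot leave $A$. So
$X\in Q_A\cap Q_{A'}$ implies $A'\subseteq A$ and $A\subseteq A'$. The cubes
$Q_A$ are therefore pairwise disjoint.

Fix $c\in C$. We derive $A\may c$ for all $A\in\cns(R,A_0)$, in order of
decreasing size. If $c\in A\cup\nx(A)$, use Lemma~\ref{lem:steps}(a).
Otherwise no model $X\in Q_A$ contains $c$, since $(A,X)$ would respect $R$
but not $r$. Lemma~\ref{lem:steps}(a) gives $A\may\nx(A)$ and
$A\wedge c\may\nx(A)$, and Lemma~\ref{lem:imperatives} gives
$A\wedge c\must\nx(A)$ in $O(n|Q_A|)$ inferences. Then
Lemma~\ref{lem:steps}(c) gives $A\may c$. By disjointness, the total for $c$
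is $O(n2^n)$.

The lines $A_0\may c$ yield $A_0\may C$ by \rn{may-union}, or by
Lemma~\ref{lem:steps}(a) if $C=\emptyset$. Suppose that $r$ is an imperative.
If $A_0$ meets $C$, finish by \rn{must-id}, \rn{must-si} and \rn{must-union}.
If not, finish by Lemma~\ref{lem:imperatives}, which applies because all
models of $R$ satisfy $r$.
\end{proof}

For small rule sets the construction can be shortened by a factor of
$2^{n/(\log n)^{O(1)}}$. This requires derivations that discard parts of
their bodies; the proof is in Appendix~\ref{app}.

\begin{theorem}[Small rule sets]\label{thm:small}
There is a constant $\gamma>0$ with the following property. If $R$ and $r$
are over $n$ atoms, $R\entails r$ and $N\ge\max(n,|R|,2)$, then
\[
L^\vee(R,r)\le N^{O(1)}\,2^{\,n-\gamma n/(\log N)^{10}}.
\]
\end{theorem}

Together with Corollary~\ref{cor:lower}, this gives the following.

\begin{corollary}[The worst case]\label{cor:worst}
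The maximum of $L^\vee(R,r)$ over all entailments with at most $n$ atoms and
$|R|\le n^2$ lies between $2^{n-O(n\log\log n/\log n)}$ and
$2^{n-\Omega(n/(\log n)^{10})}$.
\end{corollary}

% ---------------------------------------------------------------------------
\section{The Number of Premises}\label{sec:premises}
% ---------------------------------------------------------------------------

With too few premises, some entailments have no derivation at all. The
example in the next proof is, for $n=3$, the counterexample of PDB.

\begin{theorem}[Exact number of premises]\label{thm:premises}
Let $n\ge2$. The least $k$ such that $L_k(R,r)<\infty$ for every entailment
$R\entails r$ over $n$ atoms is $n+1$. In particular, no sound calculus with
a bounded number of premises per inference is complete for finite rule sets.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that $n+1$ premises suffice. For the converse,
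let $B=\{b_1,\dots,b_{n-1}\}$ and
\[
R=\{\top\may B,\ c\must B\}\cup\{b_i\may c\mid 1\le i<n\}.
\]
As in Proposition~\ref{prop:entailed}, $R\entails\top\may c$. In a derivation
of this rule, take the first line with empty body and with $c$ in its head.
It is not in $R$, and none of the following pairs respects it. So for each of
them there is a premise of that line which the pair does not respect.
\begin{itemize}
\item $(\{b_i\},\{b_i,c\})$. The second set is a model of $R$. So the premise
  has $c$ in its head and its body is included in $\{b_i\}$. By the choice of
  the line, the body is $\{b_i\}$.
\item $(\emptyset,\{b_1,c\})$. The second set is again a model, so the
  premise has empty body.
\item $(\emptyset,\{c\})$. By the choice of the line, the premise can only be
  an imperative that $\{c\}$ fails. The model $\emptyset$ satisfies it, so
  its body is $\{c\}$.
\end{itemize}
Thus the premises have at least $n+1$ different bodies.
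\end{proof}

Beyond this threshold, further premises do shorten the derivations of
Section~\ref{sec:lower}. Theorem~\ref{thm:lower} gives the correct rate.

\begin{theorem}[Premises against length]\label{thm:tradeoff}
Fix real numbers $0<\sigma<\tau$, and let $\ell=\lfloor\tau\log n\rfloor$ and
$k=\lfloor n^{1+\sigma}\rfloor$. For large $n$, the set $R_{n,\ell}$ has at
most $n^{1+\tau}$ rules, and
\[
L_k(R_{n,\ell},r_0)=2^{(1-\sigma/\tau+o(1))\,n}.
\]
\end{theorem}

\begin{proof}
The number of rules is bounded by \eqref{eq:sizes}. The lower bound follows
from \eqref{eq:logs}, since $\log(k/m)=\sigma\log n+O(\log\log n)$.

For the upper bound, let $t=\ell-\lfloor\sigma\log n\rfloor$, and let $W$
consist of $t$ atoms from each block. For each $j$ and $S\subseteq V_j$
choose a rule $\rho_{j,S}\in R_{n,\ell}$ as follows. If $|S|\ge h$, it is
$T\may c$ for a quorum $T\subseteq S$. Otherwise it is $z_j\must D$ for a
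cover $D\subseteq V_j\setminus S$.

We derive $A\may c$ for all $A\subseteq W$, in order of decreasing size, by
one inference each. Its premises are \eqref{r1} and \eqref{r3}, the lines
$A\wedge x\may c$ for $x\in W\setminus A$, and the rules $\rho_{j,S}$ with
$S\cap W=A\cap V_j$. Their number is at most $2+mt+m2^{\ell-t}$, which is at
most $k$ for large $n$.

Suppose that $(Y,X)$ respects these premises but not $A\may c$. Then
$A\subseteq Y$ and $c\in X\setminus Y$. The premises force $Y\cap W=A$,
$X\cap V=Y\cap V$, and $z_j\in X$ for some $j$. For $S=X\cap V_j$, the rule
$\rho_{j,S}$ is then a premise that $(Y,X)$ does not respect, a
contradiction. So the inferences are sound. There are $2^{mt}$ of them, and
$mt=(1-\sigma/\tau+o(1))n$.
\end{proof}

Taking $\tau>\sigma/\varepsilon$, we see that under any polynomial bound on
the number of premises there are rule sets of polynomial size that require
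$2^{(1-\varepsilon)n}$ inferences.

% ---------------------------------------------------------------------------
\section{The Effect of Definitions}\label{sec:definitions}
% ---------------------------------------------------------------------------

Proposition~\ref{prop:entailed} has a short proof because that proof can
speak of \emph{some} quorum. This phrase can be imitated by new atoms
$e_1,\dots,e_m$. Let $R$ be as in Section~\ref{sec:lower}, and let $R^+$
extend it by the rules $T\must e_j$ and $e_j\must D$, for all $j$ and all
quorums $T$ and covers $D$ of $V_j$.

\begin{proposition}[Speed-up]\label{prop:definitions}
The sets $R$ and $R^+$ entail the same rules in which no $e_j$ occurs, and
$L^\vee(R^+,r_0)=O(m\ell^22^\ell)$. For the instance of
Corollary~\ref{cor:lower}(a), this is $O(n^2\log n)$.
\end{proposition}

\begin{proof}
Let $(Y,X)$ respect $R$. Put $e_j$ into both sets if $X$ includes a quorum of
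$V_j$, and remove it from both otherwise. The new pair respects $R^+$: its
second set is a model, and its two sets agree on $V$ and on the $e_j$. It
respects the same rules without the $e_j$ as $(Y,X)$ does. The first claim
follows by Lemma~\ref{lem:pairs}.

Let $R_j$ consist of $\top\may V_j$, which follows from \eqref{r1} by
\rn{may-so}, and the members of $R^+$ over $V_j\cup\{z_j,e_j,c\}$. If $(Y,X)$
respects $R_j$, then each of $e_j\in X$ and $e_j\in Y$ holds exactly when $X$,
or equivalently $Y$, includes a quorum of $V_j$. Hence $R_j$ entails
\[
\top\may e_j,\qquad z_j\must e_j,\qquad e_j\may c.
\]
By Theorem~\ref{thm:upper}, each of these takes $O(\ell^22^\ell)$ inferences.
Let $H=\{e_1,\dots,e_m\}$. We obtain $\top\may H$ by \rn{may-union}, each
$c\wedge z_j\must H$ by \rn{must-si}, \rn{may-si} and \rn{must-union}, and
$c\must H$ by \rn{must-trans} with \eqref{r3}. One application of
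\rn{may-trans-disj} gives $r_0$.
\end{proof}

The defining rules $T\must e_j$ are not consequences of $R$. This is why the
proposition is compatible with Theorem~\ref{thm:lower}, although that theorem
allows new atoms.

% ---------------------------------------------------------------------------
\section{Consequences for \kltwo}\label{sec:kl2}
% ---------------------------------------------------------------------------

\subsection{Closed sets}

In \kltwo, bodies and heads consist of literals $a$ and $\nt a$, to which the
notions above are applied as if they were atoms. We write $\cmp\lambda$ for
the complement of a literal $\lambda$. Call a maximal consistent set of
literals that satisfies $R$ a \emph{world} of $R$. A set is \emph{violating}
for $R$ if no world of $R$ includes it. Let $\Cons$ consist of the rules
$a\wedge\nt a\must\bot$, and let $\aux(R)$ consist of the rules
$A\setminus\{\lambda\}\must\cmp\lambda$ with $A$ finite and violating and
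$\lambda\in A$. Put $R_a=R\cup\Cons\cup\aux(R)$. Then $R\entailstwo r$ means
that $R_a$ and $(R\cup\{r\})_a$ have the same outcomes on all finite
inputs~\cite[\S8]{PDB}. Note that $R_a\cup\{r\}\subseteq(R\cup\{r\})_a$, with
equality if $r$ is a permissive.

The calculus \kltwod{} adds two rules to \kld. The rule $\nt$\rn{-left} gives
the members of $\Cons$, and $\nt$\rn{-right} passes from $A\wedge b\must\bot$
to $A\must\cmp b$. The original \kltwo{} calculus has \rn{may-trans} in place
of \rn{may-trans-disj}. Both calculi are sound for finite rule
sets~\cite[Theorem~31, Remark~32]{PDB}. A \emph{\kltwo{} derivation} is
defined as in Definition~\ref{def:derivation}, using $\entailstwo$.

Call a finite set \emph{$R$-closed} if it is the intersection of a non-empty
family of worlds of $R$.

\begin{lemma}[Closed sets]\label{lem:closed}
Let $Q$ and $R$ be finite rule sets.
\begin{enumerate}[label=(\alph*)]
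\item If $Q\entailstwo r$, then every pair of $Q$-closed sets that respects
  $Q$ respects $r$.
\item In a \kltwo{} derivation from $R$, every pair of $R$-closed sets that
  respects the premises of an inference respects its conclusion.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A $Q$-closed set $S$ is consistent. If $A$ is violating for $Q$ and
$A\setminus\{\lambda\}\subseteq S$, then every world that includes $S$
contains $\cmp\lambda$, so $\cmp\lambda\in S$. Hence a pair of $Q$-closed
sets that respects $Q$ respects $Q_a$. By Lemma~\ref{lem:pairs} it respects
$(Q\cup\{r\})_a$, which contains $r$.

(b) Suppose that $Q\entailstwo r$, and let $S$ be the restriction of a world
of $Q$ to the atoms of $Q$ and $r$. All maximal consistent supersets of $S$
are worlds of $Q$, so $S$ is $Q$-closed. By (a), applied to $(S,S)$, the set
$S$ satisfies $r$, and hence so does the world. By induction, the worlds of
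$R$ satisfy all lines of the derivation. An $R$-closed set is therefore
$Q$-closed for each set $Q$ of premises, and (a) applies.
\end{proof}

\subsection{The length of derivations}

\begin{theorem}[\kltwo, lower bound]\label{thm:kl2lower}
For large $n$ there is a set of at most $n^2$ rules over at most $n$ atoms
that entails $r_0$ in \kltwo{} and has the following property. Every
\kltwod{} derivation of $r_0$ from it, and every \kltwo{} derivation with at
most $n\log n$ premises per inference, has length at least
$3^{n-O(n\log\log n/\log n)}$.
\end{theorem}

\begin{proof}
We modify Section~\ref{sec:lower}, taking $m\ge2$. The block $V_j$ now
consists of the $2\ell$ literals over $\ell$ atoms. A quorum is a consistent
subset of size $h$, and a cover is the set of all literals over $\ell-h+1$ of
these atoms. Again a set includes a quorum of $V_j$ exactly when it meets all
covers of $V_j$, and now $M=2^h\binom{\ell}{h}$. Define $R$ by
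\eqref{r1}--\eqref{r4}. The proof of Proposition~\ref{prop:entailed} shows
that every pair that respects $R_a$ respects $r_0$. So $R\entailstwo r_0$.

Every maximal consistent set meets every cover. The worlds of $R$ are thus
the maximal consistent sets that satisfy \eqref{r3}. It follows that every
finite consistent set $S$ that contains no $\nt z_i$ is $R$-closed. Indeed,
if $\lambda\notin S$, then $S\cup\{\cmp\lambda\}$ is consistent and contains
at most one $\nt z_i$, so it extends to a world that contains some $z_j$.

In particular, the sets $Y$, $Y\cup\{z_j\}$ and $Y\cup\{z_j,c\}$ in the proof
of Lemma~\ref{lem:first} are $R$-closed. That proof uses soundness only for
pairs of these sets, so by Lemma~\ref{lem:closed}(b) it applies to \kltwo{}
derivations. The count in Theorem~\ref{thm:lower} now gives the bound
$(mM/k)^m$ for at most $k$ premises. It gives $(M/2\ell)^m$ for \kltwod,
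where each premise still has at most one body literal outside the body of the
conclusion.

Take $\ell=\lfloor\log_3n\rfloor$ and $m=\lfloor(n-1)/(\ell+1)\rfloor$, and
choose $h\ge1$ to maximize $M$. Then $3^\ell/(\ell+1)\le M\le3^\ell$ and
$|R|\le m(3^\ell+2^\ell)+2\le n^2$. The estimate follows as in
Corollary~\ref{cor:lower}(a).
\end{proof}

\begin{theorem}[\kltwo, upper bound]
If $R$ and $r$ are over $n\ge1$ atoms and $R\entailstwo r$, then $r$ has a
\kltwod{} derivation from $R$ of length $O(n^23^n)$, with at most $2n+1$
premises per inference.
\end{theorem}

\begin{proof}
Let $P$ be the set of the $2n$ literals, and let $R^*$ consist of the members
of $R_a$ over $P$. Every model $S\subseteq P$ of $R^*$ is $R$-closed. To see
this, note that $S$ is consistent, so $S\ne P$. For
$\lambda\in P\setminus S$, the set $S\cup\{\cmp\lambda\}$ is not violating,
for otherwise a rule of $R^*$ would put $\lambda$ in $S$. So some world
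includes $S$ and omits $\lambda$, and its literals outside $P$ can be chosen
freely.

If a pair respects $R^*$, then so does its restriction to $P$, and both sets
of the restriction are models of $R^*$. Lemmas~\ref{lem:closed}(a)
and~\ref{lem:pairs} therefore give $R^*\entails r$.

Any rule with an inconsistent body takes $O(1)$ inferences, by
$\nt$\rn{-left}, \rn{must-si}, \rn{quod-libet} and \rn{may-must}. We next
derive $A\must\bot$ for all consistent violating $A\subseteq P$, in order of
decreasing size. If $A$ contains neither $a$ nor $\nt a$ for one of the $n$
atoms, apply $\nt$\rn{-right} to $A\wedge a\must\bot$, and then
\rn{must-trans} with $A\wedge\nt a\must\bot$. Otherwise $A$ fails some
$B\must C\in R$, and $A\cup\{t\}$ is inconsistent for every $t\in C$; use
\rn{must-si} and \rn{must-trans}. This costs $O(n3^n)$ inferences in all.
Afterwards any member of $R^*$ can be obtained in $O(1)$ inferences when it
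is needed, using $\nt$\rn{-right}.

Now carry out the construction of Theorem~\ref{thm:upper} for $R^*$ and $P$.
Treat only the consistent members of the cubes, and derive lines with
inconsistent bodies directly when they are needed. As the cubes $Q_A$ are
disjoint and $P$ has $3^n$ consistent subsets, the length is $O(n^23^n)$.
\end{proof}

\subsection{The original calculus}

Closed sets also allow us to transfer the counterexample of PDB to \kltwo.

\begin{proposition}[Incompleteness of the original \kltwo{} calculus]
Let $R_0=\{\top\may b\vee d,\ b\may c,\ d\may c,\ c\must b\vee d\}$. Then
$R_0\entailstwo r_0$, but the original \kltwo{} calculus does not derive
$r_0$ from $R_0$.
\end{proposition}

\begin{proof}
Every pair that respects $R_0$ respects the permissive $r_0$, so
$R_0\entailstwo r_0$. The sets $\emptyset$, $\{b,c\}$ and $\{c,d\}$ are
models of $R_0$. They are $R_0$-closed by the argument in
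Theorem~\ref{thm:kl2lower}, with $b,d$ in place of the $z_i$. By
Lemma~\ref{lem:closed}(b), they satisfy all lines of a derivation from $R_0$.

Suppose that some line has empty body and $c$ in its head, and take the first
one. It is not in $R_0$, and it is a permissive because $\emptyset$ satisfies
it. It is not an instance of \rn{may-id}. The rules \rn{may-si}, \rn{may-so},
\rn{may-union} and \rn{may-must} would need an earlier line of the same form.
The rule \rn{may-falsum} would need $c\must\bot$, which $\{b,c\}$ fails.
Finally, \rn{may-trans} would need lines $\top\may B$ and $c\must\lambda$
with $\lambda\in B$. Then $\lambda\in\{b,c\}\cap\{c,d\}$, so $c\in B$,
contrary to the choice of the line.
\end{proof}

% ---------------------------------------------------------------------------
\section{Philosophical Significance}\label{sec:philosophy}
% ---------------------------------------------------------------------------

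PDB take completeness to show that reasoning with rules can stand in for
running the procedures that the rules describe~\cite[\S9]{PDB}. Our results
give the price of this substitution. By Theorem~\ref{thm:premises}, an agent
whose intermediate conclusions are \klone{} rules, and who can consider only
a fixed number of them at once, will miss some consequences however long it
reasons. By Corollary~\ref{cor:lower}, an agent who can consider just enough
of them may still need $2^{n-o(n)}$ steps, where $2^n$ is the number of all
combinations of acts.

The obstacle in our examples lies in the language. The reason why $c$ is
permitted is easy to state, but the body of a rule can only list particular
acts, and so the agent must go through the selections of quorums nearly one
by one. Proposition~\ref{prop:definitions} shows that the difficulty
disappears once the agent introduces, for each block, an act under which all
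its quorums fall. Within the formal reconstruction, forming such general
concepts changes nothing about the original acts, and yet it achieves what no
choice of sound inferences with at most $n\log n$ premises can.

% ---------------------------------------------------------------------------
\section{Conclusion}\label{sec:conclusion}
% ---------------------------------------------------------------------------

The disjunctive calculus for \klone{} needs the least possible number of
premises. Among sound calculi with polynomially many premises per inference,
it also attains the least possible base of the exponential in the worst-case
length of derivations. That base is $2$, and the corresponding base for the
disjunctive \kltwo{} calculus is $3$. The proofs given here have not been
mechanized. It remains to find the exact power of the logarithm in
Corollary~\ref{cor:worst}, where we have not tried to optimize the exponent
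$10$, and the exact number of premises needed for \kltwo.

% ---------------------------------------------------------------------------
\appendix
\section{Proof of Theorem~\ref{thm:small}}\label{app}
% ---------------------------------------------------------------------------

We keep the conventions of Section~\ref{sec:upper}, and let
$N\ge\max(n,|R|,2)$. A \emph{decision tree} on a cube $[K_0,G]$ asks whether
atoms of $G\setminus K_0$ belong to an input $X$ from the cube, and never
repeats a question. We describe a leaf by $(K,Z)$, where $K$ consists of
$K_0$ and the atoms found present, and $Z$ consists of the atoms found
absent. The inputs that reach this leaf form the cube $[K,G\setminus Z]$.
Order the leaves so that at each node the answer ``present'' comes first.
Then:
\begin{quote}
($*$)\enspace If $(K,Z)$ is a leaf and $b\in Z$, the input $K\cup\{b\}$
reaches an earlier leaf $(K',Z')$, and $K'\subseteq K\cup\{b\}$.
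\end{quote}
Indeed, this input follows the path to $(K,Z)$ until $b$ is queried.

We use one result from circuit complexity. A \emph{$p$-random restriction}
leaves each variable free with probability $p$ and otherwise fixes it
uniformly at random, independently for different variables. There is a
constant $\kappa$ such that, for every formula of depth at most $3$ and size
at most $S\ge2$, built from literals by unbounded conjunctions and
disjunctions, every $p\in[0,1]$ and every integer $t\ge1$,
\begin{equation}\label{eq:critical}
\Pr[\text{the restricted function has decision-tree depth at least }t]
\le\bigl(\kappa p(\log S)^2\bigr)^t .
\end{equation}
This is the case of depth $3$ in~\cite[Theorem~1.1]{HMS}; see
also~\cite{Ros}. The next lemma applies the usual passage from
\eqref{eq:critical} to decision-tree size~\cite{Ros} to several functions at
once.

\begin{lemma}[Small trees]\label{lem:trees}
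There is $\alpha\in(0,1)$ with $\alpha=\Omega((\log N)^{-3})$ such that the
following holds. Given at most $u=\lceil\log N\rceil$ formulas of depth at
most $3$ and size $O(N^3)$ on a cube of dimension $\nu$, some decision tree
with $O(N)\,2^{(1-\alpha)\nu}$ leaves makes all of them constant on each
leaf.
\end{lemma}

\begin{proof}
Assume $\nu\ge1$. Choose $p=\Omega((\log N)^{-2})$ so that the bound in
\eqref{eq:critical} is at most $2^{-t}$. Let $F$ contain each variable
independently with probability $p$. The tree first queries all variables
outside $F$. It then evaluates the restricted formulas in turn by trees of
least depth, omitting repeated questions. Its number of leaves is $2^\nu$
times the average, over all inputs $X$, of $2^{-f(X)}$, where $f(X)$ is the
number of variables not queried on $X$.

Choose both $F$ and $X$ at random. By the Chernoff bound, $|F|<p\nu/2$ has
probability at most $\exp(-p\nu/8)$. The probability that some restricted
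formula has depth at least $p\nu/(4u)$ is at most $u2^{-p\nu/(4u)}$. If
neither event occurs, then $f(X)\ge p\nu/4$. The expectation of $2^{-f(X)}$
is thus at most $(u+2)2^{-p\nu/(8u)}$. Some $F$ does at least this well, and
we take $\alpha=p/(8u)$.
\end{proof}

The following argument is in essence the simulation of tree-like resolution
by negative resolution (see~\cite{BP}).

\begin{lemma}[Shorter derivations of imperatives]\label{lem:short}
Lemma~\ref{lem:imperatives} holds with $N^{O(1)}2^{(1-\alpha)\nu}$
inferences.
\end{lemma}

\begin{proof}
Number the imperatives of $R$ from $0$. Every $X\in[K,P\setminus D]$ fails
one of them. Each binary digit of the number of the first failed imperative
is given by a formula of depth $3$ and size $O(N^3)$: take the disjunction,
over the relevant $i$, of ``$X$ fails imperative $i$ and satisfies the
earlier ones''. Apply Lemma~\ref{lem:trees} to these formulas.

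All inputs that reach a leaf $(K',Z)$ fail the same imperative $B\must C$.
Hence $K'$ fails it, and $C\subseteq D\cup Z$. By ($*$) and
Lemma~\ref{lem:steps}(b), we can derive $K'\must D$ for the leaves in order,
with $O(n)$ inferences each. The leaf reached by the input $K$ has $K'=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $r$ have body $A_0$ and head $C$. By the last paragraph of the proof of
Theorem~\ref{thm:upper}, with Lemma~\ref{lem:short} in place of
Lemma~\ref{lem:imperatives}, it suffices to derive $A_0\may c$ within the
stated bound for each $c\in C\setminus A_0$. Put
\[
E(X)=A_0\cup\stp(R,X),\qquad
s=\Bigl\lfloor\frac{\alpha^2n}{2\log(2n+2)}\Bigr\rfloor .
\]
The map $E$ is monotone. We first treat the bodies at which nearly all atoms
are available, and then the others.

(1) Consider the sets $G$ with $A_0\subseteq G\subseteq P\setminus\{c\}$ and
$|P\setminus G|\le s$. There are at most $(n+1)^s$ of them. The condition
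$E(X)=G$ says that each atom of $G\setminus A_0$ lies in the head of a rule
whose body is included in $X$, and that no atom outside $G$ does. It is
expressed by a formula of depth $3$ and size $O(N^3)$.
Lemma~\ref{lem:trees} gives a tree for it on $[A_0,G]$. Call a leaf
\emph{accepting} if the condition holds there.

We derive $K\may c$ for all accepting leaves $(K,Z)$. We take the sets $G$ in
order of decreasing size, and the leaves of each tree in their order. The
lines needed for Lemma~\ref{lem:steps}(c), with $A=K$ and $B=Z$, are obtained
as follows.
\begin{enumerate}[label=(\roman*)]
\item We have $Z\subseteq G\setminus A_0\subseteq\stp(R,K)$. So
  Lemma~\ref{lem:steps}(a) gives $K\may Z$ and $K\wedge c\may Z$.
\item The cube $[K\cup\{c\},P\setminus Z]$ contains no model $X$ of $R$.
  Otherwise $X\cap G$ would reach the leaf $(K,Z)$, so that
  $\stp(R,X\cap G)\subseteq G$, and $(X\cap G,X)$ would respect $R$ but not
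  $r$. Lemma~\ref{lem:short} thus gives $K\wedge c\must Z$ in
  $N^{O(1)}2^{(1-\alpha)(\nu+s)}$ inferences, where $\nu$ is the dimension of
  $[K,G\setminus Z]$.
\item Let $b\in Z$ and $G'=E(K\cup\{b\})$, so that
  $K\cup\{b\}\subseteq G\subseteq G'$. If $c\in G'$, then
  Lemma~\ref{lem:steps}(a) gives $K\wedge b\may c$. Otherwise $K\cup\{b\}$
  reaches an accepting leaf $(K',Z')$ of the tree for $G'$, with
  $K'\subseteq K\cup\{b\}$. The line $K'\may c$ has already been derived,
  either because $G'$ is larger than $G$ or, if $G'=G$, by ($*$).
\end{enumerate}
Let the tree for $G$ have $\Lambda$ leaves, of dimensions
$\nu_1,\dots,\nu_\Lambda$. Then $\Lambda\le O(N)2^{(1-\alpha)n}$ and
$\sum_i2^{\nu_i}\le2^n$. By H\"older's inequality,
\[
\sum_i2^{(1-\alpha)\nu_i}\le\Lambda^{\alpha}
\Bigl(\sum_i2^{\nu_i}\Bigr)^{1-\alpha}\le O(N)\,2^{(1-\alpha^2)n}.
\]
Summing over $G$, the number of inferences in this stage is at most
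\[
N^{O(1)}(2n+2)^s\,2^{(1-\alpha^2)n}\le N^{O(1)}2^{n-\alpha^2n/2}.
\]

(2) Let $A\in\cns(R,A_0)$. Then $E(A)=A\cup\nx(A)$, so the cube $Q_A$ has
dimension $|P\setminus E(A)|$. In two cases, $A\may c$ can now be obtained in
$O(n)$ inferences whenever it is needed. If $c\in E(A)$, use
Lemma~\ref{lem:steps}(a). If $c\notin E(A)$ and $Q_A$ has dimension at most
$s$, then $A$ reaches an accepting leaf of the tree for $E(A)$, and
\rn{may-si} applies.

Treat the remaining sets $A$ as in Theorem~\ref{thm:upper}, in order of
decreasing size, using Lemma~\ref{lem:short} for the imperatives. Since $Q_A$
has dimension greater than $s$, each such $A$ costs at most
$N^{O(1)}2^{-\alpha s}|Q_A|$ inferences. The cubes $Q_A$ are disjoint, so
this stage costs at most $N^{O(1)}2^{n-\alpha s}$ and yields $A_0\may c$.

Finally, both $\alpha^2n/2$ and $\alpha s+1$ are at least
$\alpha^3n/(2\log(2n+2))$, which is $\Omega(n/(\log N)^{10})$.
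\end{proof}

\end{document}
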